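\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\SVD}{SVD}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Contaminated Training Data\\ in Sparse Anomaly Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network monitors learn normal traffic from a window of past measurements, and that window contains the anomalies of the past. We determine what this costs. Suppose that $p$ streams share $k$ unknown factors and that a fraction $\alpha=p^{-\beta}$ of the window is corrupted. The amplitude needed to identify new anomalies passes through three phases. The background is free when $\alpha k\ll1$. The amplitude then grows like $\alpha k$, and once $\alpha\sqrt k\gg1$ no procedure improves, in the worst case, on thresholding the raw data. For ranks polynomially below $\sqrt p$ we obtain the constants: in the first two phases the boundary is $(1+\sqrt{1-\beta})\sqrt{2\log p}+\pi\sqrt{2\pi}\,\alpha k$, and a polynomial-time algorithm attains it. The underlying result is a sharp entrywise minimax theorem for noisy robust PCA, valid at every well-spread background. We also find the point at which classical PCA breaks down.
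\end{abstract}

\section{Introduction}

A network telescope reports, minute after minute, how much traffic reaches each of many ports. Most of the variation comes from trends that the ports share, while a new scanning campaign shows on only a few of them. The subspace method~\cite{lakhina} learns the trends from the recent past by principal component analysis (PCA) and looks for anomalies in what remains. Since scanning never stops, the data used for learning are contaminated.

Kartsioukas et al.~\cite{source} connected this practice with the theory of exact support recovery. Without a background, the critical amplitude for identifying $p^{1-\beta}$ anomalies among $p$ standard Gaussian streams is~\cite{butucea,gaostoev}
\begin{equation}\label{e:g}
\sqrt{2g(\beta)\log p},\qquad g(\beta)=(1+\sqrt{1-\beta})^2 .
\end{equation}
They argue that this boundary survives the removal of an unknown background, and they point out that it was not known when a contaminated training period defeats classical PCA. Their error bound leaves the question open. It is shown to vanish when the least eigenvalue of $B^\top B$ grows faster than $p^{5/2}$, where $B$ is the loading matrix, but bounded loadings make that eigenvalue $O(p)$.

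We answer the question for PCA and for all other procedures. The obstruction is an attack that leaves the history of the targeted port untouched. It biases the \emph{other} ports by about $\alpha$ per cell, which is the amount that Gaussian noise can conceal. Any estimate of the background must extrapolate across ports and across time, and each extrapolation magnifies the bias by about $\sqrt k$.

\textbf{The contributions are}: 1) a three-phase diagram for exact identification with a contaminated window (Theorem~\ref{t:main}); 2) a polynomial-time estimator with entrywise error $\sqrt{2\pi}\,\alpha\gamma_i\gamma'_t$ to first order, where $\gamma_i$ and $\gamma'_t$ are the $\ell_1$-sensitivities of the port and the time (Theorem~\ref{t:upper}); 3) a lower bound with the same constant at every well-spread background (Theorem~\ref{t:lower}); and 4) a proof that the worst-case error of classical PCA is $\alpha kT$, up to logarithms, for contamination of amplitude $T$ (Proposition~\ref{p:pca}). The bounds in 2) and 4) allow long-range dependent noise.

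\section{Related Work}

Ringberg et al.~\cite{ringberg} observed that anomalies pollute the subspace learned from traffic data, and Rubinstein et al.~\cite{antidote} turned this into poisoning attacks on particular detectors. Fan et al.~\cite{fan} bound entrywise perturbations of incoherent eigenvectors. Adomaityte et al.~\cite{adomaityte} and Li et al.~\cite{li} study the eigenvectors of PCA under random sparse and mean-shift contamination. Hubert et al.~\cite{hubert} survey cellwise outliers and breakdown values.

In robust PCA, Cand\`es et al.~\cite{candes} recover a noiseless low-rank matrix from randomly placed outliers. Hsu et al.~\cite{hsu} and Netrapalli et al.~\cite{netrapalli} allow arbitrary positions when $\alpha k$ is below a constant. Incoherence alone permits no more, since a block-diagonal background can itself be sparse. With noise, Agarwal et al.~\cite{agarwal} and Klopp et al.~\cite{klopp} obtain minimax rates in Frobenius norm. The closest entrywise results are those of Chen et al.~\cite{chen}, whose outliers have random positions and signs, and the upper bounds of Shen and Xia~\cite{shen} for robust losses. We know of no earlier sharp constant under arbitrary corruption, and of no entrywise lower bound of order $\alpha k$ for generic backgrounds.

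Several of our tools are borrowed. Sign scores and two-point bounds on contamination bias come from robust statistics~\cite{huber,he,cgr}. Our cleaning step combines the iteration of~\cite{netrapalli} with the sorting rule of Yi et al.~\cite{yi}. The correction step has the doubly weighted form used by Arkhangelsky et al.~\cite{sdid}. Sensitivities appear in the theory of coresets~\cite{langberg}. Our weights resemble Kashin representations~\cite{lv}, and we analyze them by linear regularity~\cite{bb}. Concealing a shift by matching low frequencies follows Cai and Jin~\cite{caijin}.

\section{Methodology}

\subsection{Problem Formulation}

We use the factor model of~\cite{source},
\[
\mathbf x_t=B\mathbf f_t+\mathbf u_t+\boldsymbol\epsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,
\]
with $n\asymp p\to\infty$. In matrix form, $X=\Theta+U+E$. The background $\Theta$ is an unknown matrix of known rank $k$, with entries bounded by a known number $A$. No stationarity is assumed.

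The noise $E$ is centered Gaussian with unit variances, and the covariance matrix of its $np$ entries has norm at most $\Lambda$. White noise has $\Lambda=1$. Independent rows of fractional Gaussian noise with Hurst parameter $H>1/2$ have $\Lambda=O(n^{2H-1})$.

Let $\alpha p\to\infty$ and $d=\lceil\alpha p\log^3p\rceil$. The contamination $U$ is \emph{admissible} if it has at most $\alpha np$ nonzero entries, and at most $d$ in each row and column. Its positions and values may depend on $\Theta$ and $E$. We call it \emph{oblivious} if it does not depend on $E$. There are two problems.
\begin{itemize}
\item[(i)] \emph{Filtering}: estimate each entry $\Theta_{it}$.
\item[(ii)] \emph{Identification}: recover the support $S$ of the current anomaly $\mathbf u_n$. Here $\mathbf u_n$ is fixed, $|S|\le s=\lfloor\alpha p\rfloor$, and $|u_n(i)|\ge a$ for $i\in S$. The earlier columns of $U$ are restricted only by admissibility.
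\end{itemize}

We write $b\prec b'$, or $b=\tO(b')$, if $|b|\le b'\log^Cp$ for a constant $C$. A quantity is \emph{small} if it is $O(p^{-c})$ for some $c>0$. The norm $\|\cdot\|$ is the Euclidean or operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The map $\SVD_k$ returns a best rank-$k$ approximation.

\subsection{An Algorithm for Filtering and Identification}

The \emph{sensitivity} of coordinate $i$ in a subspace $\mathcal Z\subset\mathbb R^m$ is
\begin{equation}\label{e:sens}
\gamma(\mathcal Z,i)=\max_{0\ne z\in\mathcal Z}\frac{m|z_i|}{\|z\|_1}
=\min_{v:\ v-e_i\perp\mathcal Z}m\|v\|_\infty ,
\end{equation}
where the equality is linear programming duality. We put $\gamma_i=\gamma(\col\Theta,i)$ and $\gamma'_t=\gamma(\row\Theta,t)$.

Let $h=1/\log p$. Start from $0$ and project alternately onto the sets
\begin{align*}
\mathcal A&=\{v:\ v-e_i\perp\mathcal Z\},\\
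\mathcal B&=\{v:\ \|v\|_\infty\le(1+h)\gamma(\mathcal Z,i)/m\}.
\end{align*}
We call the limit the \emph{flat weights} of $(\mathcal Z,i)$. In our setting $\tO(1)$ rounds compute it to any fixed polynomial accuracy (Lemma~\ref{l:stable}). We also use the smoothed sign
\[
\psi(z)=\sqrt{\pi(1+h^2)/2}\;\operatorname{erf}\big(z/(h\sqrt2)\big),
\]
applied entrywise. Its derivative has mean one under the standard normal law. Finally, $\clip$ truncates entries at $\pm(A+\log p)$.

\begin{algorithm}[h]
\caption{Filtering with a contaminated window}\label{alg}
\begin{algorithmic}
\Require data $X$, rank $k$, bounds $d$ and $A$
\State $Y\gets\clip(X)$;\quad $L\gets\SVD_k(Y)$
\For{$\lceil\log p\rceil$ rounds}
\State flag each cell where $|X-L|$ is among the $2d$ largest
\State \quad values of its row and of its column
\State $Y\gets\clip(L\text{ on flagged cells},\ X\text{ elsewhere})$
\State $L\gets\SVD_k(Y)$
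\EndFor
\For{each cell $(i,t)$}
\State $v,w\gets$ flat weights of $(\col L,i)$ and $(\row L,t)$
\State $R_{it}\gets L_{it}+v^\top(Y-L)e_t+e_i^\top(Y-L)w$
\State $\widetilde\Theta_{it}\gets R_{it}-v^\top(Y-L)w$
\State $\widehat\Theta_{it}\gets R_{it}-v^\top\psi(X-L)w$
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure has three stages.
\begin{enumerate}
\item \textbf{Cleaning.} The first loop, with ties broken by any fixed rule, gives a pilot $L$ that is accurate on average.
\item \textbf{Correction.} The flat weights and the sign score make the largest influence of a single cell as low as possible. The linear version $\widetilde\Theta$ loses logarithmic factors, but its analysis covers larger ranks.
\item \textbf{Alerts.} Given a bound $b$ on the filtering error, we report the ports whose residual at time $n$ exceeds $\sqrt{2\log p}+b$ in magnitude.
\end{enumerate}

\subsection{Incoherence conditions}

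We call $\Theta$ \emph{regular} with constant $K$ if
\begin{equation}\label{R1}
\sigma_k(\Theta)\ge p/K,\qquad\|\Theta\|_\infty\le A=K\sqrt{k\log p},
\end{equation}
and if, for every $z$ in $\col\Theta$ or $\row\Theta$ and every index set $J$,
\begin{equation}\label{R2}
\|z_J\|^2\le K\,\frac{(k+|J|)\log p}{p}\,\|z\|^2 .
\end{equation}
Condition \eqref{R2} says that no combination of trends is concentrated on few ports or times. For fixed $k$, regularity holds when the loadings and factors are bounded and have uniformly nondegenerate second-moment matrices. For growing $k$, it holds with high probability for Gaussian loadings and factors (Section~\ref{a:main}). When $k/p$ is small, the largest sensitivity on each side lies between $\sqrt k$ and $\tO(\sqrt k)$.

Let $P$ and $Q$ be the projections onto $\col\Theta$ and $\row\Theta$. All limits below are uniform over regular backgrounds with $K$ fixed.

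\begin{prop}[Breakdown of PCA]\label{p:pca}
Let $\Theta$ be regular, let $T\ge0$, and suppose that $\zeta=\alpha T\sqrt k+\sqrt{\Lambda k/p}$ is small. With probability tending to one, every admissible $U$ with $\|U\|_\infty\le T$ satisfies
\[
\|\SVD_k(X)-\Theta\|_\infty\prec\alpha kT+\zeta .
\]
Conversely, let $P_{ii}Q_{tt}\ge k^2/(2np)$. Then some deterministic such $U$, vanishing on row $i$ and column $t$, makes the error at $(i,t)$ at least $c\,\alpha kT/\log p-o(1)$, where $c>0$ is a constant.
\end{prop}

Algorithm~\ref{alg} removes the factor $T$.

\begin{thm}[Entrywise error]\label{t:upper}
Let $\Theta$ be regular, and suppose that $\alpha\sqrt k$ and $\varrho=\sqrt{\alpha+\Lambda k/p}$ are small. With probability tending to one, for all admissible $U$ and all cells,
\begin{align}
|\widetilde\Theta_{it}-\Theta_{it}|&\prec\alpha k+\varrho,\label{e:lin}\\
|\widehat\Theta_{it}-\Theta_{it}|&\le(1+o(1))\sqrt{2\pi}\,\alpha\gamma_i\gamma'_t\notag\\
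&\qquad+\tO\big(\varrho(1+\alpha k)+\Lambda k^2/p\big).\label{e:sharp}
\end{align}
\end{thm}

\subsection{Statistical Limits under Contamination}

In this subsection the noise is white. The leading term of \eqref{e:sharp} cannot be reduced at any regular background.

\begin{thm}[Entrywise lower bound]\label{t:lower}
Suppose that $\alpha\sqrt k$ is small and $k\le\alpha p$. Fix $\eps\in(0,1)$, a regular $\Theta$ and a cell $(i,t)$. There is a background $\Theta'$, regular with constant $3K$ and with the same sensitivities up to $o(1)$, that has the following property. For every estimator, under one of $\Theta,\Theta'$ and some admissible contamination, the error at $(i,t)$ is at least
\[
(1-\eps)\sqrt{2\pi}\,\alpha\gamma_i\gamma'_t
\]
with probability at least $1/2-o(1)$. For oblivious contamination the same holds with the bound $c\,\alpha\gamma_i\gamma'_t/\sqrt{\log p}$.
\end{thm}

In particular, when $\alpha k\ge1$ and $k/(\alpha p)$ is small, the two theorems identify the local minimax error in the maximum norm as $(1+o(1))\sqrt{2\pi}\,\alpha\max_{i,t}\gamma_i\gamma'_t$.

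For identification, let $\mathcal C$ be the class of regular backgrounds whose sensitivities are all at most $(1+h)\sqrt{\pi k/2}$, with $K$ a sufficiently large constant. The value $\sqrt{\pi k/2}$ is that of Gaussian loadings and factors. Identification is \emph{possible} at amplitude $a$ if some procedure has worst-case error probability tending to zero. The worst case is taken over $\Theta\in\mathcal C$, the anomaly and the contamination. It is \emph{impossible} if this probability is at least $1/2-o(1)$ for every procedure.

\begin{thm}[Exact support recovery]\label{t:main}
Let $\alpha=p^{-\beta+o(1)}$ and $k=p^{\kappa+o(1)}$, with $\beta,\kappa\in(0,1)$. Fix $\eps\in(0,1)$ and put
\begin{equation}\label{e:astar}
a_*=\sqrt{2g(\beta)\log p}+\pi\sqrt{2\pi}\,\alpha k .
\end{equation}
\begin{enumerate}
\item Let $\kappa<2\beta$. Identification is impossible at $(1-\eps)a_*$, and possible in polynomial time at an amplitude $\tO(a_*)$. If also $\kappa<\max\{\beta,1-\beta\}$, as holds whenever $\kappa<1/2$, it is possible in polynomial time at $(1+\eps)a_*$.
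\item Let $\kappa>2\beta$. Identification is impossible at $2A$. It is possible at $(1+\eps)2A$ by thresholding $\mathbf x_n$ itself.
\item With oblivious contamination, impossibility at $2A$ in 2) still holds. In 1) it holds at the larger of $(1-\eps)\sqrt{2g(\beta)\log p}$ and $c\,\alpha k/\sqrt{\log p}$.
\end{enumerate}
\end{thm}

\section{Performance Evaluation}

The evaluation is analytic; we report no experiments.

\subsection{The three phases}

Table~\ref{tab} summarizes Theorem~\ref{t:main}. By part 3), the exponents are the same for the fixed mean shifts considered in~\cite{source}. The middle phase cannot be seen in Frobenius norm. There the pilot has root mean square error $\tO(\varrho)\to0$, while the entrywise error of every procedure can be made to diverge polynomially.

\begin{table}[h]
\caption{Amplitude needed for exact identification}\label{tab}
\centering
\begin{tabular}{lll}
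\hline
Rank & Amplitude & Filtering\\
\hline
$\kappa<\beta$ & $\sqrt{2g(\beta)\log p}$ & removes the background\\
$\beta<\kappa<2\beta$ & $p^{\kappa-\beta+o(1)}$ & removes part of it\\
$\kappa>2\beta$ & $2A=p^{\kappa/2+o(1)}$ & gains nothing\\
\hline
\end{tabular}
\end{table}

\subsection{Sub-optimality of classical PCA}

By Proposition~\ref{p:pca}, thresholding the PCA residuals attains \eqref{e:g} whenever $\alpha kT$ and $\Lambda k/p$ are small. For fixed $k$ this allows every Hurst parameter $H<1$ and contamination of amplitude up to $p^{\beta-\eps}$. It confirms the resilience proposed in~\cite{source}, for batch PCA and regular backgrounds.

Now take a Gaussian factor background with $\kappa>0$ and white noise. If $\alpha kT\ge p^{\eps}$, a fixed contamination of amplitude at most $T$ gives a polynomially large residual at a port that was never touched. Thus PCA tolerates $T=p^{o(1)}$ throughout the phase $\kappa<\beta$, and no method retains \eqref{e:g} for $\kappa>\beta$. Within that phase PCA fails once $T$ passes $p^{\beta-\kappa}$, whereas Algorithm~\ref{alg} tolerates any amplitude.

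\subsection{What remains open}

For $\max\{\beta,1-\beta\}\le\kappa<2\beta$ our bounds match only up to logarithms, and the line $\kappa=2\beta$ is excluded. For oblivious contamination a further factor $\sqrt{\log p}$ separates the bounds in the middle phase. The lower bounds assume white noise and contamination that depends on the background.

The attack that makes the two terms of \eqref{e:astar} add also uses the noise at time $n$. Without that access, the proof gives the larger of the two terms. This matters only when $\alpha k\asymp\sqrt{\log p}$.

\section{Appendix}

Let $\|\cdot\|_{\rc}$ denote the largest Euclidean norm of a row or column. Each statement about rows has a counterpart for columns, with the same proof. A matrix with at most $d$ nonzero entries per row and column, each bounded by $T$, has operator norm at most $dT$.

\subsection{Technical results}

Let $\Theta$ be regular and $k/p$ small. Then $\|Pe_i\|\prec\sqrt{k/p}$ by \eqref{R2}, and
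\begin{equation}\label{e:l1}
\|z\|^2\le Cp^{-1}\log p\;\|z\|_1^2,\qquad z\in\col\Theta .
\end{equation}
Indeed, the $m=\lfloor p/(4K\log p)\rfloor$ largest entries of $z$ carry at most half of $\|z\|^2$, and the others are bounded by $\|z\|_1/m$. It follows that $\gamma_i\prec\sqrt k$. Taking $z=Pe_i$ in \eqref{e:sens} gives $\gamma_i^2\ge pP_{ii}$, so $\max_i\gamma_i\ge\sqrt k$.

Let $\chi$ be the identity, $\psi$ or $1-\psi'$. For unit vectors $x,y$, the variable $x^\top\chi(E)y$ is a centered $\tO(\sqrt\Lambda)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and a net argument~\cite{hdp}, with probability tending to one,
\begin{equation}\label{e:noise}
\begin{gathered}
\|E\|_\infty\le\log p,\qquad\|\chi(E)\|\prec\sqrt{\Lambda p},\\
x^\top\chi(E)y\prec\sqrt\Lambda\,\|x\|\|y\| .
\end{gathered}
\end{equation}
The last bound holds for any list of $p^{O(1)}$ pairs determined by $\Theta$. In particular, $\|e_i^\top EQ\|\prec\sqrt{\Lambda k}$. Our upper bounds are deterministic consequences of \eqref{e:noise}, so they hold for all admissible $U$ at once.

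\begin{lem}\label{l:svd}
Let $\Theta$ and $L$ be any matrices of rank $k$, with projections $P,Q$ and $\widehat P,\widehat Q$. Put $D=L-\Theta$ and $\sigma=\sigma_k(\Theta)$. If $\|D\|\le\sigma/2$, then $\|\widehat P-P\|\le\|D\|/\sigma$ and
\begin{equation}\label{e:proj}
\|(\widehat P-P)e_i\|\le3\big(\|e_i^\top D\|+\|D\|\|Pe_i\|\big)/\sigma .
\end{equation}
If $L=\SVD_k(\Theta+W)$ with $\|W\|\le\sigma/4$, then $\|D\|\le2\|W\|$ and
\begin{align}
\|D\|_F&\le4\big(\|PW\|_F+\|WQ\|_F\big),\label{e:frob}\\
\|e_i^\top D\|&\le\|e_i^\top W\widehat Q\|+\|Pe_i\|\|D\| .\label{e:row}
\end{align}
\end{lem}

\begin{proof}
We have $\widehat P^\perp P=-\widehat P^\perp D\Theta^+$, and $\|\widehat P-P\|=\|\widehat P^\perp P\|$ because the ranks agree. Next, $\widehat P-P=\widehat PP^\perp-\widehat P^\perp P$ and
\[
\|\widehat PP^\perp e_i\|\le\tfrac2\sigma\|L^\top P^\perp e_i\|=\tfrac2\sigma\|D^\top(e_i-Pe_i)\| .
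\]
This gives \eqref{e:proj}.

Optimality of the truncated SVD gives $\|W-D\|\le\|W\|$ and $\|D\|_F^2\le2\langle W,D\rangle$. Write $L$ in blocks relative to $P$ and $Q$. As $L$ has rank $k$, we have $D_{22}=D_{21}L_{11}^{-1}D_{12}$ with $\|L_{11}^{-1}\|\le2/\sigma$. The nuclear norm of $D_{22}$ is therefore at most $\|D\|_F^2/\sigma$. Hence
\[
\|D\|_F^2\le2\big(\|PW\|_F+\|WQ\|_F\big)\|D\|_F+\tfrac12\|D\|_F^2,
\]
which is \eqref{e:frob}. Finally, $D=W\widehat Q+PD\widehat Q^\perp$ gives \eqref{e:row}.
\end{proof}

For regular $\Theta$, call a rank-$k$ matrix $L=\Theta+D$ \emph{$\zeta$-close} if $\zeta\ge1/p$, $\zeta/\sqrt k$ is small, and
\[
\|D\|\prec\zeta p/\sqrt k,\qquad\|D\|_{\rc}\prec\zeta\sqrt p .
\]

\begin{lem}\label{l:stable}
Let $L$ be $\zeta$-close and $\Lambda k/p$ small. Then the sensitivities of $L$ and $\Theta$ differ by $\tO(\zeta)$. Let $(v,w)$ be either the flat weights of $L$ at $(i,t)$, or the pair $(\widehat Pe_i,\widehat Qe_t)$. If $\zeta\ge\sqrt{\Lambda k/p}$, then
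\begin{gather}
(e_i-v)^\top D(e_t-w)\prec\zeta^2,\label{e:double}\\
v^\top Ee_t,\ \ e_i^\top Ew,\ \ v^\top Ew,\ \ v^\top\psi(E)w\ \prec\zeta .\label{e:wnoise}
\end{gather}
\end{lem}

\begin{proof}
\emph{Sensitivities.} Lemma~\ref{l:svd} gives
\begin{equation}\label{e:PP}
\|\widehat P-P\|\prec\zeta/\sqrt k,\qquad\|(\widehat P-P)e_i\|\prec\zeta/\sqrt p .
\end{equation}
For $z\in\col L$ we thus have $\|z-Pz\|_1\prec\zeta\sqrt{p/k}\,\|z\|$ and $z_i-(Pz)_i\prec\zeta\|z\|/\sqrt p$. So \eqref{e:l1} extends to $\col L$, and
\[
p|z_i|\le\gamma_i\|Pz\|_1+\tO(\zeta\sqrt p\,\|z\|)\le(\gamma_i+\tO(\zeta))\|z\|_1 .
\]
Exchanging $L$ and $\Theta$ gives the reverse inequality.

\emph{Convergence of the weights.} Let $\mathcal Z$ be $\col L$ or $\col\Theta$, and let $b$ be the radius of $\mathcal B$. The case $b=0$ is trivial. Take $x\in\mathcal B$, and let $r$ be the projection of $x-e_i$ onto $\mathcal Z$, so that $\|r\|=\operatorname{dist}(x,\mathcal A)$. By duality and \eqref{e:l1}, some $x'$ has projection $r$ onto $\mathcal Z$ and satisfies
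\[
b':=\|x'\|_\infty=\max_{0\ne z\in\mathcal Z}\frac{\langle z,r\rangle}{\|z\|_1}\prec\frac{\|r\|}{\sqrt p}.
\]
By \eqref{e:sens}, some $x''\in\mathcal A$ has $\|x''\|_\infty=b/(1+h)$. Put $\lambda=b'/(b'+bh/(1+h))$. The point $(1-\lambda)(x-x')+\lambda x''$ lies in $\mathcal A\cap\mathcal B$, at distance at most $\sqrt p\,(b'+2b\lambda)\prec\|r\|$ from $x$.

Projecting onto $\mathcal A$ lowers the squared distance to $\mathcal A\cap\mathcal B$ by $\|r\|^2$. Neither projection increases the distance to any point of $\mathcal A\cap\mathcal B$. So each round contracts the distance to this set by a factor at most $1-\log^{-C}p$, and an iterate is within twice that distance of the limit. After $\tO(1)$ rounds it is within $p^{-2}$ of the limit.

\emph{Stability.} Let $v^\circ,w^\circ$ be the corresponding weights for $\Theta$. The rounds for $L$ and for $\Theta$ are nonexpansive maps. By \eqref{e:PP} and the bound on the sensitivities, they differ by $\tO(\zeta/\sqrt p)$ on vectors of norm $\tO(\sqrt{k/p})$, and all iterates have such norm. Summing over $\tO(1)$ rounds gives
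\begin{equation}\label{e:vv}
\|v-v^\circ\|\prec\zeta/\sqrt p,\qquad\|v\|,\|v^\circ\|\prec\sqrt{k/p}.
\end{equation}
For $v=\widehat Pe_i$ this is immediate from \eqref{e:PP}. Replacing $(v,w)$ by $(v^\circ,w^\circ)$ therefore changes each term of \eqref{e:wnoise} by $\tO(\zeta)$. The new weights depend only on $\Theta$, so \eqref{e:noise} proves \eqref{e:wnoise}.

Finally, $L^\top(e_i-v)=0$ and $L(e_t-w)=0$. Writing $\Theta=\Theta\Theta^+\Theta$, we bound the left side of \eqref{e:double} by
\[
\|D^\top(e_i-v)\|\,\|D(e_t-w)\|/\sigma\prec\zeta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:pca}}

Apply Lemma~\ref{l:svd} with $W=E+U$. It gives $\|D\|\le2(\|E\|+dT)\prec\zeta p/\sqrt k$, and
\begin{align*}
\|e_i^\top E\widehat Q\|&\le\|e_i^\top EQ\|+\|e_i^\top E\|\|\widehat Q-Q\|\prec\zeta\sqrt p,\\
\|e_i^\top U\widehat Q\|&\le dT\max_r\|\widehat Qe_r\|\prec\zeta\sqrt p+\alpha T\|D\|_{\rc}.
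\end{align*}
Since $\alpha T$ is small, \eqref{e:row} shows that $L=\SVD_k(X)$ is $\zeta$-close.

Take $v=\widehat Pe_i$ and $w=\widehat Qe_t$. Then $v^\top D=v^\top W$ and $Dw=Ww$, so Lemma~\ref{l:stable} yields
\begin{equation}\label{e:pca}
D_{it}=v^\top Ue_t+e_i^\top Uw-v^\top Uw+\tO(\zeta).
\end{equation}
Both $\|v\|^2$ and $\|v\|_\infty$ are at most $\max_j\|\widehat Pe_j\|^2\prec k/p$, and likewise for $w$. Each of the three terms is thus $\tO(dTk/p)=\tO(\alpha kT)$.

For the converse, \eqref{e:l1} gives
\[
\sum_{j\ne i,\ r\ne t}|P_{ji}Q_{rt}|\ge\frac{cp}{\log p}\sqrt{P_{ii}Q_{tt}}\ge\frac{c'k}{\log p}.
\]
Split these cells by the value of $j+r$ modulo $\lceil2/\alpha\rceil$. Every class is an admissible support, and one carries at least a fraction $\alpha/3$ of the sum. On that class put $U_{jr}=T\operatorname{sgn}(P_{ji}Q_{rt})$. The first two terms of \eqref{e:pca} vanish, and $v^\top Uw=e_i^\top PUQe_t+\tO(\zeta^2)$ by \eqref{e:vv}.\hfill$\square$

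\subsection{Proof of Theorem~\ref{t:upper}}

\subsubsection{The pilot}
We compare the iterates with PCA of the uncontaminated data. Put $L^\circ=\SVD_k(\Theta+E)$, with projections $P^\circ,Q^\circ$, and $Z=\Theta+E-L^\circ$. Then $P^\circ Z=0$, $ZQ^\circ=0$ and $\|Z\|\le\|E\|$. By the preceding proof with $T=0$, the matrix $L^\circ$ is $\sqrt{\Lambda k/p}$-close and $\|Z\|_\infty\prec1$. By \eqref{R2} and \eqref{e:PP}, we have $\|P^\circ e_i\|\prec\sqrt{k/p}$ and
\begin{equation}\label{e:sparse}
\|P^\circ x\|\prec\varrho\|x\|\quad\text{for every $3d$-sparse }x .
\end{equation}

In any round, write $Y=\Theta+E+V$ and $L=L^\circ+\Delta$. Clipping does not move an entry away from $\Theta+E$. So $V$ is supported on contaminated or flagged cells, at most $3d$ in each row and column, and $\|V\|_\infty\prec\sqrt k$. Thus $\|Z+V\|/p\prec\sqrt{\Lambda/p}+\alpha\sqrt k$ is small, and Lemma~\ref{l:svd} applies with $L^\circ$ in place of $\Theta$. Together with \eqref{e:sparse} it gives
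\begin{align}
\|\Delta\|_F&\prec\varrho\|V\|_F,\label{e:it1}\\
\|\Delta\|_{\rc}&\prec\sqrt{k/p}\,\|\Delta\|+(\varrho+\|\Delta\|/p)\|V\|_{\rc}.\label{e:it2}
\end{align}

Let $V^+$ be the next value of $V$. On a flagged cell, $|V^+_{jr}|\le|\Delta_{jr}|+\|Z\|_\infty$. If a contaminated cell is not flagged, then its row or its column contains $d$ uncontaminated cells with residuals at least as large. In the row case, one of them has residual at most $\|Z\|_\infty+\|e_j^\top\Delta\|/\sqrt d$. Hence, on the support of $V^+$,
\[
|V^+_{jr}|\le|\Delta_{jr}|+2\|Z\|_\infty+\frac{\|e_j^\top\Delta\|+\|\Delta e_r\|}{\sqrt d}.
\]
Summing squares over this support gives
\begin{equation}\label{e:it3}
\begin{aligned}
\|V^+\|_F&\prec\|\Delta\|_F+\sqrt\alpha\,p,\\
\|V^+\|_{\rc}&\prec\|\Delta\|_{\rc}+\sqrt{\alpha p}.
\end{aligned}
\end{equation}

The initial errors are polynomial in $p$, and $\varrho$ is small. So \eqref{e:it1} and \eqref{e:it3} give, after boundedly many rounds and from then on,
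\[
\|V\|_F\prec\sqrt\alpha\,p,\qquad\|\Delta\|_F\prec\varrho\sqrt\alpha\,p .
\]
After boundedly many further rounds, \eqref{e:it2} and \eqref{e:it3} give
\[
\|\Delta\|_{\rc}\prec\varrho\sqrt{\alpha kp},\qquad\|V\|_{\rc}\prec\varrho\sqrt{\alpha kp}+\sqrt{\alpha p}.
\]
The final $L=\Theta+D$ is therefore $\zeta$-close with $\zeta=\varrho(1+\sqrt{\alpha k})$. Since $\|L^\circ-\Theta\|_F\le2\sqrt{2k}\,\|E\|$, we also have
\begin{equation}\label{e:DF}
k\|D\|_F^2/p^2\prec\Lambda k^2/p+\varrho^2\alpha k .
\end{equation}

\subsubsection{The correction}
As $Y-L=E+V-D$,
\begin{multline*}
R_{it}-\Theta_{it}=(e_i-v)^\top D(e_t-w)-v^\top Dw\\
+v^\top(E+V)e_t+e_i^\top(E+V)w .
\end{multline*}
The flat weights satisfy $\|v\|_\infty,\|w\|_\infty\prec\sqrt k/p$. Hence
\[
|v^\top Ve_t|\le\|v\|_\infty\sqrt{3d}\,\|V\|_{\rc}\prec\varrho\alpha k+\alpha\sqrt k,
\]
and likewise for $e_i^\top Vw$. Note that $\alpha\sqrt k\le\zeta$. With Lemma~\ref{l:stable} we obtain
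\begin{equation}\label{e:R}
R_{it}-\Theta_{it}=-v^\top Dw+\tO(\varrho(1+\alpha k)).
\end{equation}

Up to this remainder, the error of $\widetilde\Theta_{it}$ is $-v^\top(E+V)w$. By Cauchy--Schwarz on the support, $\|V\|_1\prec\alpha p^2$. So $v^\top Vw\prec\alpha k$, and \eqref{e:wnoise} completes the proof of \eqref{e:lin}.

Up to the same remainder, the error of $\widehat\Theta_{it}$ is $-v^\top(D+\psi(X-L))w$. With $\circ$ the entrywise product, Taylor's formula gives
\[
D+\psi(X-L)=\psi(E)+(1-\psi'(E))\circ D+\Xi+\Xi' .
\]
Here $\Xi_{jr}\prec D_{jr}^2$ and $\Xi'=\psi(E+U-D)-\psi(E-D)$. The first term contributes $\tO(\zeta)$ by \eqref{e:wnoise}. Since $D$ has rank at most $2k$, the second contributes at most
\[
\|v\|_\infty\|w\|_\infty\|1-\psi'(E)\|\sqrt{2k}\,\|D\|_F\prec\frac{\Lambda k^2}p+\frac{k\|D\|_F^2}{p^2}.
\]
The third contributes $\tO(k\|D\|_F^2/p^2)$. Both are controlled by \eqref{e:DF}.

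The matrix $\Xi'$ has at most $\alpha np$ nonzero entries, each bounded by $2\|\psi\|_\infty=\sqrt{2\pi(1+h^2)}$. Therefore
\[
|v^\top\Xi'w|\le(1+h)^3\sqrt{2\pi}\,\alpha(\gamma_i+\tO(\zeta))(\gamma'_t+\tO(\zeta)),
\]
which proves \eqref{e:sharp}.\hfill$\square$

\subsection{Concealing a perturbation}

\begin{lem}\label{l:hide}
Let $\Gamma$ be a fixed matrix with $\|\Gamma\|_1\le(1-\eps)2\sqrt{2\pi}\,\alpha np$, whose rows and columns have $\ell_1$-norm $O(\alpha p\log^2p)$. There is a coupling of white noises $E,E'$ and matrices $U,U'$ such that
\[
E+U=\Gamma+E'+U'\quad\text{with probability }1-o(1).
\]
Each of $U,U'$ is supported within the support of $\Gamma$, and has at most $(1-\eps/2)\alpha np$ nonzero entries, at most $d/2$ in each row and column.

There is an absolute constant $C_0$ such that, if $C_0\sqrt{\log p}\,\Gamma$ satisfies the hypotheses, then $U$ can be taken independent of $E$, and $U'$ independent of $E'$.
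\end{lem}

\begin{proof}
Independently in each cell, couple $E_{jr}$ and $\Gamma_{jr}+E'_{jr}$ maximally. They differ with probability at most $|\Gamma_{jr}|/\sqrt{2\pi}$. When they differ, a fair coin decides which side is overwritten to agree with the other. Chernoff's inequality gives the bounds on the supports with probability $1-o(1)$. If a matrix violates them, replace it by zero.

For the second claim, let $\varphi$ be the standard normal density and $\omega=4\sqrt{\log p}$. Fix a real Schwartz function $q$ whose Fourier transform equals one on $[-1,1]$, and put $q_\omega(x)=\omega q(\omega x)$. The Fourier transform of $\varphi_0=\varphi-q_\omega*\varphi$ vanishes on $[-\omega,\omega]$, so
\[
\|\varphi_0\|_{L^1}\le C\big(\|\widehat\varphi_0\|_{L^2}+\|\widehat\varphi_0{}'\|_{L^2}\big)\le C'p^{-4}.
\]
The signed measure $\mu$ with density $q_\omega(\cdot-\Gamma_{jr})-q_\omega$ has total mass zero. Its positive and negative parts $\mu^\pm$ have a common mass $m\le C\omega|\Gamma_{jr}|$.

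Independently across cells and of the noise, draw $U_{jr}$ from $(\delta_0+\mu^+)/(1+m)$, and draw $\Gamma_{jr}+U'_{jr}$ from $(\delta_{\Gamma_{jr}}+\mu^-)/(1+m)$. After adding noise, the two densities differ by $(\varphi_0(\cdot-\Gamma_{jr})-\varphi_0)/(1+m)$. The two matrix laws are thus $O(p^{-2})$ apart in total variation, and we couple them maximally. A cell is contaminated with probability at most $m$, so the supports are bounded as before.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Choose $\xi\in\col\Theta$ with $\|\xi\|_1=p$ and $\xi_i=\gamma_i$. Choose $\eta\in\row\Theta$ with $\|\eta\|_1=n$ and $\eta_t=\gamma'_t$. By \eqref{e:l1}, both have squared norm $O(p\log p)$. Let $I$ consist of $i$ and all $j$ with $|\xi_j|>\log^2p$, and define $J$ from $t$ and $\eta$ in the same way. Condition \eqref{R2} gives $(|I|-1)\log^4p\le C(k+|I|)\log^2p$. So $|I|,|J|\le k+1$.

Factor $\Theta=BF^\top$, where $B$ and $F$ have $k$ columns and rows $b_j^\top$ and $f_r^\top$. Write $\xi=Bx$ and $\eta=Fy$, and set
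\[
\delta=(1-\eps/2)2\sqrt{2\pi}\,\alpha,\qquad N=I_k+\delta xy^\top .
\]
Since $y^\top x=\eta^\top\Theta^+\xi\prec1$, we have $N^{-1}=I_k-\delta'xy^\top$ with $\delta'=(1+o(1))\delta$. Replace $b_j$ by $N^\top b_j$ for $j\notin I$, and $f_r$ by $N^{-1}f_r$ for $r\in J$. The resulting matrix has rank at most $k$ and equals
\[
\Theta'=\Theta+\delta\,\xi_{I^c}\eta_{J^c}^\top-\delta'\,\xi_I\eta_J^\top,
\]
where the restricted vectors are padded with zeros.

We check regularity. The difference $\Theta'-\Theta$ has operator norm $\tO(\alpha p)$, row and column norms $\tO(\alpha\sqrt{kp})$, and entries $\tO(\alpha k)=o(\sqrt k)$. So $\Theta'$ has rank $k$, satisfies \eqref{R1} with $3K$, and is $\alpha\sqrt k$-close. Lemma~\ref{l:stable} gives the claim about sensitivities. Each $z'\in\col\Theta'$ agrees on $I$ with some $z\in\col\Theta$, and off $I$ with $z+\delta(\eta^\top\Theta^+z)\xi\in\col\Theta$. These two vectors differ by $\tO(\alpha)\|z\|$. Applying \eqref{R2} to both proves it for $z'$ with constant $3K$. The row space is treated alike.

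Apply Lemma~\ref{l:hide} to $\Gamma=\delta\,\xi_{I^c}\eta_{J^c}^\top$. Under $\Theta$, add the fixed block $-\delta'\xi_I\eta_J^\top$ to the contamination. This remains admissible, because $k+1\le d/2$ and $(k+1)^2=o(\alpha np)$. The observations under $\Theta$ and $\Theta'$ now coincide with probability $1-o(1)$, while $|\Theta_{it}-\Theta'_{it}|=\delta'\gamma_i\gamma'_t$. When they coincide, any estimate is at least half this distance from one of the two values.

For oblivious contamination, take $\delta=c\,\alpha/\sqrt{\log p}$ and use the second part of Lemma~\ref{l:hide}.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

\subsubsection{Upper bounds}
By a union bound, with probability tending to one the noise at time $n$ is at most $\sqrt{2\log p}$ in magnitude everywhere, and at most $\sqrt{2\log s}$ on $S$. If the filtering error is at most $b$, the alerts therefore equal $S$ whenever
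\[
a>\sqrt{2\log p}+\sqrt{2\log s}+2b .
\]
Let $\kappa<2\beta$. Then \eqref{e:lin} gives $b=\tO(\alpha k+\varrho)$, which is $o(1)$ if $\kappa<\beta$. If $\kappa<1-\beta$, then \eqref{e:sharp} gives $2b=(1+o(1))\pi\sqrt{2\pi}\,\alpha k+o(1)$. For $\kappa>2\beta$, estimate the background by zero, so that $b=A$.

\subsubsection{A family of backgrounds}
Let $B$, $F$, $G$ and $f$ have independent standard normal entries and sizes $p\times k$, $(n-1)\times k$, $k\times k$ and $k\times1$. Put
\[
M=I_k+h^2G/\sqrt k,\qquad\Theta=(BMF^\top,\ Bf).
\]
Given a port $i$ and a number $m=O(\sqrt{k\log p})$, which may depend on $(b_i,f)$, define
\[
b_i'=b_i-\frac{mf}{\|f\|^2},\qquad N=I_k+\frac{m\,b_i'f^\top}{\|b_i'\|^2\|f\|^2}.
\]
Let $B'$ be $B$ with $b_i$ replaced by $b_i'$, and put $\Theta^{i,m}=(B'NMF^\top,\ B'f)$. We need three facts.

\emph{(a) The difference.} The last columns of $\Theta$ and $\Theta^{i,m}$ agree, except that entry $i$ is lowered by $m$. In the first $n-1$ columns, row $i$ is unchanged, since $N^\top b_i'=b_i$. The other rows change by
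\[
\Gamma_{jr}=\frac{m\,(b_j^\top b_i')(f^\top Mf_r)}{\|b_i'\|^2\|f\|^2}=(1+o_P(1))\frac mk\,\xi_j\eta_r,
\]
where $\xi_j$ and $\eta_r$ are independent standard normal variables. So $\|\Gamma\|_1=(1+o_P(1))\,2|m|np/(\pi k)$, and the row and column sums are $O_P(|m|p\sqrt{\log p}/k)$. With probability tending to one, Lemma~\ref{l:hide} therefore applies if $|m|\le(1-\eps)\pi\sqrt{2\pi}\,\alpha k$.

\emph{(b) Membership in $\mathcal C$.} Let $Z$ be a standard Gaussian matrix with $l\asymp p$ rows and $k$ columns. The following standard bounds~\cite{hdp} hold with probability tending to one, for all unit $x$, all $j$ and all $J$:
\begin{align*}
\|Zx\|&=(1+O(\sqrt{k/p}))\sqrt l,\\
\|Zx\|_1&=(1+O(\sqrt{k/p}))\,l\sqrt{2/\pi},\\
\|e_j^\top Z\|&=\sqrt k+O(\sqrt{\log p}),\\
\|(Zx)_J\|^2&\le C(k+|J|\log p).
\end{align*}
Each of $\Theta$ and $\Theta^{i,m}$ has the form $B_*M_*F_*^\top$ with $\|M_*-I_k\|=O(h^2)$. The matrices $B_*$ and $F_*$ differ from Gaussian ones in at most one row, by a vector of norm $O(h^2\sqrt k)$. This gives \eqref{R2}, the bound on $\sigma_k$, and sensitivities at most $(1+O(h^2))\sqrt{\pi k/2}$. Moreover $\|\Theta\|_\infty\le(2+o(1))\sqrt{k\log p}$ and $\|\Gamma\|_\infty=o(1)$. So both matrices belong to $\mathcal C$ with probability tending to one, provided that $|\Theta_{in}-m|\le A$.

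\emph{(c) Near invariance.} If $m$ is deterministic and $m/\sqrt k$ is small, the laws of $\Theta^{i,m}$ and $\Theta$ are $o(1)$ apart in total variation. Indeed, given $f$, the vector $b_i'$ is standard normal with a shift of length $|m|/\|f\|=o_P(1)$. Given $(B',f)$, the columns of $NM$ are independent Gaussian vectors with means $Ne_j$ and covariance $h^4NN^\top/k$. Their joint Kullback--Leibler divergence from the law of $M$ is
\[
O(kh^{-4}\|N-I_k\|_F^2)=O_P(h^{-4}m^2/k)=o_P(1).
\]

\subsubsection{The case $\kappa<2\beta$}
We use a classical fact. If $|m|\le(1-\eps')\sqrt{2\log l}$, adding $m$ to a uniformly chosen one of $l$ independent standard normal variables changes their law by $o(1)$ in total variation. To see this, truncate the likelihood ratio of each coordinate at $l^{1-\eps'}$. The truncated ratios have mean $1-o(1)$, and their average has variance at most $l^{-\eps'}$.

Write $a=(1-\eps)a_*=m_1+m_2+m_3$, where the three terms are $1-\eps$ times
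\[
\sqrt{2\log p},\qquad\sqrt{2(1-\beta)\log p},\qquad\pi\sqrt{2\pi}\,\alpha k .
\]
Draw a uniform set $S$ of size $s$, a uniform $i\in S$, and a standard normal vector $z\in\mathbb R^p$. Consider two scenarios.
\begin{itemize}
\item The background is $\Theta$, the anomaly is $a\mathbf 1_{S\setminus\{i\}}$, and the noise at time $n$ is $z+m_1e_i$.
\item The background is $\Theta^{i,m_3}$, the anomaly is $a\mathbf 1_S$, and the noise at time $n$ is $z-m_2e_i$.
\end{itemize}
The observations at time $n$ are identical. Conditionally on all these variables, use (a) and Lemma~\ref{l:hide} to generate the earlier noise and contamination. The full observations then agree with probability $1-o(1)$. The supports differ, so the two error probabilities of any procedure sum to at least $1-o(1)$.

It remains to relate the scenarios to the model. In each of them, the joint law of background, anomaly and noise is within $o(1)$ of a law under which the noise is white and independent of the other two. In the first scenario this follows from the classical fact, with $l=p-s+1$. In the second, (c) lets us replace $\Theta^{i,m_3}$ by a background independent of $i$, and the classical fact then applies with $l=s$.

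Under each of these two laws, generate the contamination from its conditional distribution in the scenario, given the background, anomaly and noise. By (b), this produces a mixture of instances of the identification problem, outside an event of probability $o(1)$. The error probabilities change by $o(1)$, so the worst case is at least $1/2-o(1)$.

Taking $m_3=0$ requires no contamination. Taking $m_1=m_2=0$ and a fixed $i$ makes no use of the noise at time $n$. In that case the choice $m_3=c\,\alpha k/\sqrt{\log p}$ allows the oblivious version of Lemma~\ref{l:hide}. This proves parts 1) and 3) for $\kappa<2\beta$.

\subsubsection{The case $\kappa>2\beta$}
Let $\Theta^\pm=\Theta^{1,m}$ with $m=\Theta_{1n}\mp A$, so that $\Theta^\pm_{1n}=\pm A$. By (b), both matrices lie in $\mathcal C$ with probability tending to one. At time $n$, the background $\Theta^+$ with no anomaly has the same mean as $\Theta^-$ with the anomaly $2Ae_1$.

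By (a), the earlier columns differ entrywise by $\tO(k^{-1/2})$. This is polynomially less than $\alpha$, because $\kappa>2\beta$. The oblivious version of Lemma~\ref{l:hide} therefore makes the two observations agree with probability $1-o(1)$, and identification is impossible at $2A$.\hfill$\square$

\end{document}
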